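# Limits of Fixed-Price Policies for Reusable Resources under Ambiguous Distributions of Service Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Providers of reusable resources often fix prices in advance and then decide only which requests to admit. Doan, Lei and Shen (2020) derive such fixed-price policies from a robust deterministic approximation when service time follows an ambiguous distribution. We determine how much worst-case revenue this approach can lose in terms of the maximum service time $\tau$. We assume one shared resource, time-varying arrivals, and known acceptance functions with concave revenue.

Our main result is a one-product instance, with finitely many candidate distributions, on which every fixed-price policy loses a factor $\Omega(\sqrt{\log\tau/\log\log\tau})$ against dynamic pricing as demand and capacity grow. This holds even with fully adaptive admissions. For any fixed number of products, a randomized price schedule attains this order in the same limit. We also show that the deterministic approximation is not the upper bound it was stated to be. The largest factor by which the optimal revenue exceeds it is $\Theta(\tau^{1/3})$ over compact ambiguity sets and $\Theta(\log\tau)$ over compact convex ones, with the number of products unrestricted.

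**Keywords:** dynamic pricing; reusable resources; distributional ambiguity; fixed-price policies; lower bounds

## 1 Introduction

A basic lesson of revenue management is that a large system with known distributions gains little from adjusting its prices to events. Gallego and van Ryzin (1994, 1997) show that a deterministic approximation bounds the optimal revenue and that its prices are asymptotically optimal. Ma et al. (2021) obtain guarantees for static price calendars under non-stationary demand that tend to one as inventory grows.

Similar results hold for reusable resources. Lei and Jasin (2020) give asymptotically optimal heuristics for deterministic service time. In stationary loss systems, static prices earn at least $15/19$ of the optimum (Besbes et al. 2022). Elmachtoub and Shi (2023) extend this to general service time and several customer classes, with a guarantee that tends to one with capacity. All of these papers take the distribution of service time as known.

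Doan et al. (2020) only assume that this distribution lies in an ambiguity set, and they maximize worst-case revenue over a finite horizon. They solve a robust deterministic approximation, with value $Z^D$, and post its prices. Their asymptotic guarantee is $Z^{DD}/Z^D$, where $Z^{DD}$ is the deterministic value when every request stays for the maximum time $\tau$. This ratio can be of order $1/\tau$. It leaves open whether a sharper analysis, better prices or a better admission rule could restore asymptotic optimality.

We show that none of them can, and we find the order of the loss. Throughout, acceptance functions are known and revenue is concave, as in Corollaries 1 and 2 of Doan et al. (2020). Our lower bounds therefore apply to their full model, while our upper bounds do not cover ambiguous demand. We make two contributions.

First, we find the worst-case ratio of the optimal revenue to $Z^D$. It is $\Theta(\tau^{1/3})$ for compact ambiguity sets, and this order is attained with one product, affine demand and two distributions (Theorem 1). It is $\Theta(\log\tau)$ for compact convex sets, attained with $\Theta(\log\tau)$ products and the Kolmogorov–Wasserstein sets that Doan et al. propose (Theorem 2). These examples contradict the upper bound $Z^D$ stated in their Proposition 1, Theorem 1 and both corollaries.

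Second, we allow any price schedule chosen before the horizon, together with any adaptive admission rule. For one product and a finite, hence non-convex, ambiguity set, all such policies can lose a factor $\Omega(\sqrt{\log\tau/\log\log\tau})$ in the large-system limit (Theorem 3). When the number of products is fixed, randomized schedules match this order on every compact ambiguity set (Theorem 4).

We know of no earlier bounds of these orders for this model. The closest work on the first question concerns static solutions of robust packing programs (Bertsimas et al. 2015, Awasthi et al. 2019). The polylogarithmic bound of Awasthi et al. requires column-wise and constraint-wise uncertainty, whereas here one unknown distribution determines all the columns of a product. Chen et al. (2026) prove lower bounds that are logarithmic in the maximum duration, but for adversarial arrivals against an offline benchmark. We compare two online policies that both know the arrival rates.

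Several of our tools adapt familiar ideas: the Jensen argument of Gallego and van Ryzin (1994), learning from a small sample (Besbes and Zeevi 2009), random choice among geometric levels (Awerbuch et al. 1994), rounding with alteration along a line (Chakrabarti et al. 2007), and coverings of Lipschitz functions (Kolmogorov and Tikhomirov 1959). The main lower bound builds the standard equal-revenue obstruction to a single posted price out of service times alone.

Section 2 sets up the model. Section 3 treats the deterministic approximation, and Section 4 treats arbitrary fixed-price policies. Section 5 lists open questions.

## 2 Problem Description and Formulations

We use the scaled model of Doan et al. (2020), and cite their statements by the numbering of the accepted manuscript. There are $n$ products and $T$ periods. A request for product $i$ needs $c_i\ge1$ units of one resource. At scale $\theta\in\mathbb N$, the capacity is $\theta C$ and each period has $\theta$ sub-periods. Each sub-period of period $t$ independently brings at most one customer, who wants product $i$ with probability $r_i^t$. We call $e=(i,t)$ a *cell* if $r_i^t>0$, and write $t_i$ for the first period in which product $i$ has a cell.

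A customer accepts the price $p_i(q)$ with probability $q\in[0,q_i^{\max}]$, and is then called a *buyer*.

**Assumption 1.** *Each $p_i$ is known, continuous, non-negative and strictly decreasing, and $q\,p_i(q)$ is concave.*

A *plan* is a vector $x$ with $0\le x_e\le\bar y_e:=r_i^tq_i^{\max}$ on cells and $x_i^t=0$ elsewhere. We put
$$P_e(x_e)=p_i(x_e/r_i^t),\qquad R_e(x_e)=x_eP_e(x_e),\qquad R(x)=\sum_eR_e(x_e).$$

A request admitted in period $s$ holds its units in periods $s,\dots,s+S-1$. The service times $S\in\{1,\dots,\tau\}$ are independent and are observed only through departures. For product $i$ they have tail $\beta_i(k)=\mathbb P(S>k)$. Let $\mathcal B$ be the compact set of all profiles $\beta=(\beta_1,\dots,\beta_n)$. The true profile is an unknown element of a non-empty compact set $\mathcal U=\prod_i\mathcal U_i\subseteq\mathcal B$. The load and the peak load of a plan are
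$$L_t(x,\beta)=\sum_ic_i\sum_{s\le t}x_i^s\,\beta_i(t-s),\qquad \|x\|_\beta=\max_tL_t(x,\beta).$$
Loads do not increase after period $T$, so the maximum may be taken over all integers $t$. The deterministic approximation of Doan et al., their Model (16), is
$$Z^D=\max\{R(x):\ \|x\|_\beta\le C\ \text{ for all }\beta\in\mathcal U\}.\tag{1}$$

A *policy* uses the observed history to post one price per product in each period. It may refuse any request, and it must refuse those that do not fit. A *fixed-price policy* chooses all its prices before period 1, possibly at random, and its admissions remain fully adaptive. This class contains the fixed-price policies of Doan et al. Let $V_\theta^*$ be the supremum over policies of the worst-case expected revenue over $\mathcal U$, divided by $\theta$. Let $V_\theta^F$ be the same supremum over fixed-price policies.

By period $t$, only part of each tail can have been observed. We call a map $z$ from $\mathcal B$ to plans a *rule* if it is continuous and its period-$t$ entries depend only on the numbers $\beta_i(k)$ with $k\le t-t_i$, $i=1,\dots,n$.

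**Proposition 1.** *Fix $\theta$ and a policy, and let $\theta x_e(\beta)$ be the expected number of admissions in cell $e$ under $\beta$. Then $x$ is a rule, $\|x(\beta)\|_\beta\le C$, and the expected revenue under $\beta$ is at most $\theta R(x(\beta))$.*

*Proof.* The service time of a request is independent of its admission. The expected occupancy in period $t$ is therefore $\theta L_t(x(\beta),\beta)$, and it is at most $\theta C$.

Condition on the history up to the posting of a price $P_e(y)$. The expected number of admissions in $e$ is then $\theta\zeta$ for some $\zeta\le y$, and the expected revenue is $\theta\zeta P_e(y)\le\theta R_e(\zeta)$. Jensen's inequality gives the revenue bound.

By period $t$, a request admitted in period $s\ge t_i$ has revealed only $\min\{S,t-s+1\}$. There are at most $\theta T$ requests. Hence the period-$t$ entries of $x(\beta)$ are polynomials in the numbers $\beta_i(k)$ with $k\le t-t_i$. □

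To compare different tails we use the truncated means $B_i(\ell)=\sum_{k=0}^{\ell-1}\beta_i(k)$. Here $B_i(\ell)$ is non-decreasing, $B_i(\ell)/\ell$ is non-increasing, and
$$\beta_i(k)\le B_i(\ell)/\ell\quad\text{for }k\ge\ell-1.\tag{2}$$
If $I$ consists of $\ell$ consecutive periods, then
$$\sum_ic_iB_i(\ell)\sum_{s\in I}x_i^s\le2\ell\,\|x\|_\beta.\tag{3}$$
Indeed, the left side is at most the sum of the loads in the $2\ell-1$ periods starting with the first period of $I$.

**Remark 1.** The admission rule (6) of Doan et al. reuses a unit one period later than their capacity constraint (4) requires. This amounts to lengthening service times by one period, up to their maximum. It lowers no load and at most doubles peak loads. Our four theorems hold as stated under that rule too. The upper bounds on revenue are unaffected, the policies in our examples leave a factor two of slack, and Theorem 4 applies to the lengthened service times.

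## 3 Accuracy of the Deterministic Approximation

The plan $x(\beta)$ in Proposition 1 is feasible for the profile $\beta$ under which the expectation is taken. The proof of Proposition 1 in Doan et al. treats such an averaged solution as feasible for all profiles at once. This step fails because the law of the system state depends on the profile. We now measure the resulting gap.

Both examples below have $c_i=C=1$. They consist of *blocks* of arrivals, each followed by $\tau$ idle periods, so that blocks do not interact. We use the following observation. Suppose we post the prices of a plan $x$ and admit every buyer who fits. A buyer in period $t$ is refused only if $\theta$ earlier buyers would still be present in the system without a capacity limit. Markov's inequality then gives, for every $\theta\ge1$,
$$\mathbb P(\text{a given buyer in period }t\text{ is refused})\le L_t(x,\beta).\tag{4}$$

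### 3.1 General Ambiguity Sets

**Theorem 1.**

*i) For every instance and every $\theta$, $\;V_\theta^*\le5\lceil\tau^{1/3}\rceil Z^D$.*

*ii) For every integer $m\ge2$, there is an instance with $\tau=m^3$, one product, $p(q)=1-q$ and $|\mathcal U|=2$ such that $V_\theta^F\ge\frac m{64}Z^D$ for every $\theta$.*

*Proof.* i) Let $m=\lceil\tau^{1/3}\rceil$. Choose $\beta_i^0\in\mathcal U_i$ to maximize $B_i(m^2)$, and call the maximum $b_i$. Given a policy, let $x=x(\beta^0)$. By (3), every window $I$ of $m^2$ periods satisfies
$$\sum_ic_ib_i\sum_{s\in I}x_i^s\le2m^2C.$$
For any $\beta\in\mathcal U$, split $L_t(x,\beta)$ according to the age $k=t-s$.

- Ages $k<m$ contribute at most $mC$, because $\sum_ic_ix_i^s\le C$ in each period.
- Ages $m\le k<m^2$ have $\beta_i(k)\le b_i/m$ by (2). They lie in one window and contribute at most $2mC$.
- Ages $m^2\le k<m^3$ have $\beta_i(k)\le b_i/m^2$. They lie in $m-1$ windows and contribute at most $2(m-1)C$.

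Thus $x/(5m)$ is feasible for (1), and concavity gives $Z^D\ge R(x)/(5m)$. Proposition 1 now proves the claim.

ii) Under $\beta^1$, the service time is $\tau$ with probability $1/\tau$ and $m$ otherwise. Under $\beta^2$, it is $\tau$ with probability $1/m$ and $1$ otherwise. There are $m$ short blocks, each of $m$ periods with $r^t=1/4$. There is one long block of $\tau$ periods with $r^t=1/(4m)$.

Consider the load in the last period of each block. Because of $\beta^1$, a feasible plan for (1) sells at most $1$ in a short block. Because of $\beta^2$, it sells at most $m$ in the long block. Prices are at most $1$, so $Z^D\le2m$.

Now post the price $1/2$ throughout. Without refusals, the short blocks would earn $m^2/16$ per unit of $\theta$, and so would the long block. Under $\beta^2$, the load in a short block is at most $\frac18(1+m/m)=\frac14$. Under $\beta^1$, the load in the long block is at most $(m+1)/(8m)\le\frac14$. By (4), the scaled revenue is at least $m^2/32$ under both distributions. □

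### 3.2 Convex Ambiguity Sets

Doan et al. construct ambiguity sets by bounding the Kolmogorov and Wasserstein distances to a nominal tail, in their constraints (24)–(26). These sets are convex. With a nominal service time of one period and both radii equal to one, the set is
$$\mathcal U_i=\Big\{\beta_i:\ \sum_{k\ge1}\beta_i(k)\le1\Big\}.\tag{5}$$

**Theorem 2.**

*i) If $\tau\ge2$ and every $\mathcal U_i$ is convex, then $V_\theta^*\le(2\lceil\log_2\tau\rceil+1)Z^D$ for every $\theta$.*

*ii) For every $n$, there is an instance with $n$ products, $\tau=4^n$, affine $p_i$ and the sets (5) such that $V_\theta^F\ge\frac n{192}Z^D$ for every $\theta$.*

*Proof.* i) Let $J=\lceil\log_2\tau\rceil$ and $\bar\beta_i(k)=\max_{\beta_i\in\mathcal U_i}\beta_i(k)$. For $j=1,\dots,J$, take the largest $k$ with $\bar\beta_i(k)\ge2^{-j}$, and let $\beta_i^{(j)}\in\mathcal U_i$ attain the maximum at that $k$. The average $\beta_i^0$ of these $J$ tails belongs to $\mathcal U_i$.

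If $2^{-j}\le\bar\beta_i(k)\le2^{1-j}$, monotonicity gives $\beta_i^{(j)}(k)\ge2^{-j}\ge\bar\beta_i(k)/2$. Hence $\bar\beta_i\le2J\beta_i^0+1/\tau$. Given a policy, the plan $x=x(\beta^0)$ has $\sum_ic_ix_i^s\le C$ in each period, so $\|x\|_\beta\le2JC+C$ for all $\beta\in\mathcal U$. We conclude by scaling $x$ as in Theorem 1.

ii) Let $p_i(q)=2^{-i}(1-q)$ and $I_j=\{2^{j-1},\dots,2^j-1\}$. A block of type $\sigma\in\{1,\dots,n\}$ ends in some period $t_0$. In this block, product $i$ arrives with probability $1/12$ in the periods $t_0-k$ with $k\in I_{i+\sigma}$. We use $2^{n-\sigma}$ blocks of type $\sigma$.

The tail equal to $2^{-i-\sigma}$ for $1\le k<2^{i+\sigma}$, and zero afterwards, belongs to (5). Suppose a feasible plan for (1) sells $X_i$ of product $i$ in a block of type $\sigma$. The constraint at $t_0$ gives $\sum_i2^{-i-\sigma}X_i\le1$, so the block earns at most $\sum_i2^{-i}X_i\le2^\sigma$. Therefore $Z^D\le n2^n$.

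Now post the price $2^{-i-1}$ for product $i$, so that $x_e=1/24$ in every cell. Without refusals, the blocks of each type would earn $n2^n/96$ in total, per unit of $\theta$. Fix $\beta\in\mathcal U$ and set
$$D_\sigma=\sum_i\ \sum_{k\in I_{i+\sigma-1}\cup I_{i+\sigma}}\beta_i(k).$$
For each product, an age $k\ge1$ is counted for at most two types. Thus $\sum_\sigma D_\sigma\le2n$.

Consider a period of a type-$\sigma$ block in which product $i$ arrives. Products with smaller indices have not yet arrived. Products $i$ and $i+1$ each contribute at most $2/24$ to the load. Requests for a product $i'\ge i+2$ have ages in $I_{i'+\sigma-1}\cup I_{i'+\sigma}$. The peak load of the block is therefore at most $(4+D_\sigma)/24$, and the average of this bound over $\sigma$ is at most $1/4$. By (4), the scaled revenue is at least $n^22^n/192$. □

**Remark 2.** These ratios also describe the policy that posts the optimal prices of (1) and admits every buyer who fits. Its expected revenue is at most $\theta Z^D$. Under the timing of Section 2, it refuses at most $(O_t-\theta C+\max_ic_i)^+$ buyers in period $t$, where $O_t$ is the occupancy without a capacity limit. Since $O_t$ has mean at most $\theta C$ and variance $O(\theta)$, the policy earns $\theta Z^D-O(\sqrt\theta)$. Its asymptotic guarantee is therefore $\Theta(\tau^{-1/3})$ in general and $\Theta(1/\log\tau)$ for convex sets.

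## 4 Asymptotic Analysis of Arbitrary Fixed-Price Policies

In both examples above, other fixed prices outperform those of (1). We next show that some loss remains however the prices are chosen.

### 4.1 A Lower Bound

**Theorem 3.** *For every integer $K\ge8$, there is an instance satisfying Assumption 1 with one product, $|\mathcal U|=2^K$ and $\log_2\tau=1+4K(K+1)\log_2(2K)$ such that*
$$\liminf_{\theta\to\infty}V_\theta^*\ \ge\ \frac K{32}\,\sup_\theta V_\theta^F>0.$$
*Hence fixed-price policies can lose a factor $\Omega(\sqrt{\log\tau/\log\log\tau})$.*

The construction indexes both the distributions and the blocks by binary strings. Arrivals in a block form a Cantor-like set, which is clustered at some time scales and spread out at others. A distribution congests the block if it has an atom at a clustered scale. In this way each distribution produces $K$ levels of congestion, all contributing the same total revenue. A price set in advance can suit only a bounded number of these levels.

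*Proof.* **The instance.** Set
$$\rho=2K,\qquad\alpha=\frac1{\log_2\rho},\qquad Q=\rho^{K+1},\qquad d=2K,\qquad\Lambda=Q^{2d},\qquad\tau=2\Lambda.$$
Take $c=C=1$ and $p(q)=(q+1/Q)^{\alpha-1}$ for $q\in[0,1]$. Every $r^t$ will be $0$ or $1$. The revenue function
$$R(q)=q\,p(q)=(q+1/Q)^\alpha-Q^{-1}(q+1/Q)^{\alpha-1}$$
is a sum of two concave functions. It satisfies
$$R(q)\le q^\alpha\ \text{ for all }q,\qquad R(q)\ge q^\alpha/2\ \text{ for }q\ge1/Q.\tag{6}$$

For $f,g\in\{0,1\}^K$, let $h(f,g)$ be the largest $k$ with $f_k\ne g_k$, and let $h(f,f)=0$. If one string is fixed, exactly $2^m$ choices of the other have $h\le m$, for $0\le m\le K$. Consequently,
$$\sum_f2^{-h(f,g)}=\sum_g2^{-h(f,g)}=1+K/2.\tag{7}$$
Put $A_g=\{2k-g_k:k=1,\dots,K\}\subset\{1,\dots,d\}$. Then $A_g\setminus A_f=\{2k-g_k:f_k\ne g_k\}$.

We define $G_g\subset\{0,\dots,\Lambda-1\}$ through base-$Q$ digits, numbered from $0$ starting with the least significant. For each $j=1,\dots,d$, digit $2j-1$ must vanish if $j\in A_g$, and digit $2j-2$ must vanish if $j\notin A_g$. The other digits are free, so $|G_g|=Q^d$.

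Let $\ell_j=Q^{2j-1}$. The elements of $G_g$ have exactly
$$\nu_j=\begin{cases}Q^j,&j\in A_g,\\Q^{j-1},&j\notin A_g\end{cases}$$
distinct residues modulo $\ell_j$. Any $\ell_j$ consecutive integers thus contain at most $\nu_j$ elements of $G_g$. An aligned window $[m\ell_j,(m+1)\ell_j)$ that meets $G_g$ contains exactly $\nu_j$.

The horizon has one block for each $g$, with periods numbered locally from $0$ to $4\Lambda-1$. Customers arrive in period $0$, the *probe*, and in the *selling periods* $\Lambda+s$ with $s\in G_g$. The system is empty at the start of every block.

Finally, $\mathcal U$ has one distribution for each $f$. Let $w_j^f=\rho^{\lceil j/2\rceil}$ for $j\notin A_f$, and $w_j^f=0$ for $j\in A_f$. Choose distinct numbers $\epsilon_f\in(0,Q^{-d}]$. Under $f$,
$$\mathbb P(S=\ell_j)=w_j^fQ^{-j}\quad(j=1,\dots,d),\qquad\mathbb P(S=\tau)=\epsilon_f,$$
and $S=1$ with the remaining probability. This is a distribution, because $\sum_jw_j^f/Q\le1/(\rho-1)$.

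**A dynamic policy.** Post $p(1/4)$ in each probe. In local periods $\Lambda,\dots,2\Lambda-1$, the probe requests still present are exactly those with $S=\tau$. Their number is binomial with parameters $\theta$ and $\epsilon_f/4$, so it identifies $f$ with probability tending to one.

In the selling periods of block $g$, post $p(q)$ with $q=\rho^{-h-1}$, where $h=h(f,g)$ is computed from the identified string. Admit every buyer who fits. This policy depends only on the period and on the ages of the requests present.

For the true $f$, the load of this plan is at most $1/4$ before local period $\Lambda$. Afterwards, summing over the values of $S$ and using the counts $\nu_j$, it is at most
$$\frac{\epsilon_f}4+q\Big(1+\sum_{j\in A_g}w_j^f+\frac1Q\sum_{j\notin A_g}w_j^f+\epsilon_fQ^d\Big)\le\frac{\epsilon_f}4+q(3+2\rho^h)\le\frac{\epsilon_f}4+\frac5\rho<\frac12.$$
By the law of large numbers, no buyer is refused with probability tending to one. Since $q\ge1/Q$ and $\rho^\alpha=2$, (6) and (7) give
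$$\liminf_{\theta\to\infty}V_\theta^*\ \ge\ \min_f\,Q^d\sum_g2^{-h(f,g)-2}=\frac{K+2}8\,Q^d.\tag{8}$$

**Fixed-price policies.** Fix $\theta$ and condition on the price schedule $p(y_t)$. Let $\theta z_t^f$ be the expected number of admissions in period $t$ under $f$. Then $z_t^f\le y_t$, and the scaled revenue is $\sum_tp(y_t)z_t^f$. By Proposition 1, the peak load of $z^f$ under $f$ is at most $1$.

Fix a block $g$, and let $\mathcal T_g$ be its set of selling periods. We claim that
$$\sum_{t\in\mathcal T_g}z_t^f\le Q^d\rho^{-h(f,g)}.\tag{9}$$
For $h=0$, this follows from $z_t^f\le1$. For $h\ge1$, the index $j=2h-g_h$ lies in $A_g\setminus A_f$, so $w_j^f=\rho^h$. The set $\mathcal T_g$ is covered by $Q^{d-j}$ windows of length $\ell_j$. In the last period of such a window $I$, the load is at least $\rho^hQ^{-j}\sum_{t\in I}z_t^f$. Each window therefore sells at most $Q^j\rho^{-h}$, which proves (9).

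Comparing the price with the threshold $K^{h(f,g)-1}$, we have
$$p(y_t)z_t^f\le K^{h(f,g)-1}z_t^f+R(y_t)\,\mathbb I\{p(y_t)>K^{h(f,g)-1}\}.\tag{10}$$
We sum (10) over $t\in\mathcal T_g$ and over $f$. By (9) and (7), the first terms add up to at most
$$\frac{Q^d}K\sum_f2^{-h(f,g)}\le Q^d.$$

For the second terms, we may assume $y_t>0$. If the indicator equals one, then $y_t^{\alpha-1}>K^{h-1}$. Raising both sides to the power $\alpha/(1-\alpha)=1/\log_2K$ gives $2^h<2y_t^{-\alpha}$. At most $2y_t^{-\alpha}$ strings $f$ satisfy this inequality. By (6), the second terms add up to at most $2$ for each $t$.

The revenue of $\mathcal T_g$, summed over $f$, is therefore at most $3Q^d$. There are $2^K$ blocks and $2^K$ distributions, and each probe earns at most $1$. The total scaled revenue, averaged over $f$, is thus at most $3Q^d+2^K\le4Q^d$. This holds for every schedule, and hence for random schedules. So $V_\theta^F\le4Q^d$, and (8) proves the stated inequality.

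For a general large $\tau$, we take the largest $K$ whose instance has maximum service time at most $\tau$. This $K$ is of order $\sqrt{\log\tau/\log\log\tau}$. □

### 4.2 A Matching Upper Bound

We need three preparations. The first turns rules into policies. Call $(y,z)$ an *admissible pair* if $y$ is a plan and $z$ is a rule with $z(\beta)\le y$ and $\|z(\beta)\|_\beta\le C$ for all $\beta\in\mathcal B$. Its *payoff* is the continuous function $\beta\mapsto\sum_eP_e(y_e)z_e(\beta)$ on $\mathcal U$. Let $\Phi$ be the convex hull of all payoffs.

**Proposition 3.** *For every $\varphi\in\Phi$, $\;\liminf_{\theta\to\infty}V_\theta^F\ge\min_{\beta\in\mathcal U}\varphi(\beta)$.*

*Proof.* A pair can be drawn at random before period 1. It therefore suffices to approach the payoff of one pair uniformly in $\beta$.

For small $\epsilon>0$, post the prices of the plan $(1-\epsilon)y+\epsilon\bar y$. In period $t_i$, admit the first $\lceil\epsilon^2\theta\rceil$ buyers of product $i$ as a test group. Let $\hat\beta_i$ be the empirical tail of their service times, defined arbitrarily if the group is empty. The value $\hat\beta_i(k)$ is known in period $t_i+k$, so $z_e(\hat\beta)$ is known when cell $e$ is reached. In that cell, admit up to $\lfloor(1-\epsilon)\theta z_e(\hat\beta)\rfloor$ further buyers.

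First ignore the capacity limit. By Chebyshev's inequality, the following events hold with probability tending to one, uniformly in $\beta$.

- All test groups and quotas are filled.
- The estimate satisfies $\hat\beta=\beta+o(1)$.
- For each admitted group of product $i$ and each age $k$, the number remaining is within $o(\theta)$ of $\beta_i(k)$ times the size of the group.

Since $z$ is uniformly continuous, the occupancy is then at most $\theta\big((1-\epsilon)C+\epsilon^2\sum_ic_i+o(1)\big)<\theta C$. On these events the capacity limit changes nothing. Letting $\theta\to\infty$ and then $\epsilon\to0$ gives the payoff. □

The second preparation repairs a rule that may overload the system, without looking ahead.

**Proposition 4.** *Let $y$ be a plan and $z\le y$ a rule. Define the thinned rule*
$$\tilde z_i^t(\beta)=z_i^t(\beta)\Big(1-\frac{L_t(z(\beta),\beta)}{2C}\Big)^+.$$
*Then $(y,\tilde z)$ is admissible.*

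*Proof.* The load in period $t$ involves $\beta_i(k)$ only for $k\le t-t_i$, so $\tilde z$ is a rule. Fix $\beta$ and $t$. For $s\le t$, let $W_s=\sum_ic_i\sum_{s'\le s}z_i^{s'}\beta_i(t-s')$, with $W_0=0$. Tails are non-increasing, so $L_s(z,\beta)\ge W_s$. Therefore
$$L_t(\tilde z,\beta)\le\sum_{s\le t}(W_s-W_{s-1})\Big(1-\frac{W_s}{2C}\Big)^+\le\int_0^{2C}\Big(1-\frac v{2C}\Big)dv=C.\qquad\square$$

The third shows that few profiles can differ greatly in their peak loads.

**Proposition 5.** *Let $N=\lfloor\log_2\tau\rfloor$, let $b\ge1$ be an integer, and put*
$$M=2^{n\lfloor N/b\rfloor},\qquad H=2(N+1)4^b.$$
*Then $\mathcal B$ can be partitioned into at most $M$ Borel classes such that $\|x\|_{\beta'}\le H\|x\|_\beta$ for every plan $x$ and all $\beta,\beta'$ in the same class.*

*Proof.* Classify a profile by the integers $\lfloor b^{-1}\log_2B_i(2^{jb})\rfloor$ for $i=1,\dots,n$ and $j=0,\dots,\lfloor N/b\rfloor$. For each $i$, this sequence starts at $0$ and has increments in $\{0,1\}$. There are thus at most $M$ classes.

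Let $\beta$ and $\beta'$ lie in the same class, and let $1\le\ell\le\tau$. Choose $j$ with $2^{jb}\le\ell<2^{(j+1)b}$. Then
$$B_i'(\ell)\le2^bB_i'(2^{jb})\le4^bB_i(2^{jb})\le4^bB_i(\ell).$$
Split the ages into the windows $\{\ell-1,\dots,2\ell-2\}$ for $\ell=1,2,4,\dots,2^N$. On such a window, (2) gives $\beta_i'(k)\le4^bB_i(\ell)/\ell$. By (3), the window contributes at most $2\cdot4^b\|x\|_\beta$ to $L_t(x,\beta')$. □

**Theorem 4.** *There is an absolute constant $A$ such that every instance satisfying Assumption 1 with $\tau\ge16$ has*
$$\sup_\theta V_\theta^*\ \le\ A\min\left\{\sqrt{\frac{n\log\tau}{\log\log\tau}},\ \frac{\log\tau}{\log\log\tau}\right\}\,\liminf_{\theta\to\infty}V_\theta^F.$$
*The price schedules that give this bound may be randomized.*

*Proof.* Take $b$, $M$ and $H$ as in Proposition 5, and an integer $J$ with
$$J\ge2\log_2M+5,\qquad J^J\ge MH.\tag{11}$$
Suppose some policy, at some scale, has worst-case scaled revenue $V>0$. We show that $\liminf_\theta V_\theta^F\ge V/(32J)$, and we choose $b$ at the end.

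**Normalization.** For $e=(i,t)$, let $u_e$ be the smallest maximizer of $R_e$ on $[0,\min\{\bar y_e,C/c_i\}]$. By concavity, $R_e$ is strictly increasing on $[0,u_e]$. For $v\ge0$, let $\xi_e(v)$ be the point of $[0,u_e]$ with revenue $\min\{v,R_e(u_e)\}$.

Let $x$ be the rule given by Proposition 1. Order the cells by time, and simultaneously replace every $x_e$ by
$$\xi_e\Big(\min\Big\{R_e(x_e),\ \Big(V-\sum_{e'<e}R_{e'}(x_{e'})\Big)^+\Big\}\Big).$$
No entry increases, and the result is still a rule. We now have $x\le u$, $\|x(\beta)\|_\beta\le C$, and $R(x(\beta))=V$ for all $\beta\in\mathcal U$.

**Reduction to a prior.** It suffices to find, for each Borel probability measure $\mu$ on $\mathcal U$, some $\varphi\in\Phi$ with
$$\int\varphi\,d\mu\ge\frac V{32J}.\tag{12}$$
Indeed, suppose $\sup_{\varphi\in\Phi}\min\varphi<v<V/(32J)$. Then $\Phi$ is disjoint from the open convex set $\{\psi\in C(\mathcal U):\min\psi>v\}$. A separating functional is positive, so after normalization it is a probability measure. This measure gives every $\varphi\in\Phi$ an integral of at most $v$, contrary to (12). Hence $\sup_{\varphi\in\Phi}\min\varphi\ge V/(32J)$, and Proposition 3 applies.

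Fix $\mu$ and define
$$\bar R_e=\mathbb E_\mu R_e(x_e(\beta)),\qquad\hat y_e=\xi_e(4M^2\bar R_e),\qquad\hat p_e=P_e(\hat y_e)>0.$$
Call $(e,\beta)$ *small* if $R_e(x_e(\beta))<\bar R_e/4$. Call it *cheap* if $P_e(x_e(\beta))<\hat p_e/(MH)$. Call it *regular* if it is neither. Small pairs contribute at most $V/4$ to $\sum_e\bar R_e=V$. So either cheap pairs contribute at least $V/4$, or regular pairs contribute at least $V/2$.

**Case 1: cheap pairs contribute at least $V/4$.** For some class $\mathcal C$ of Proposition 5, the numbers
$$\gamma_e=\mathbb E_\mu\big[R_e(x_e(\beta))\,\mathbb I\{\beta\in\mathcal C,\ (e,\beta)\text{ cheap}\}\big]$$
sum to at least $V/(4M)$. Since $R(x(\beta))=V$ on $\mathcal U$, it follows that $\mu(\mathcal C)\ge1/(4M)$. Consider the constant rule
$$z_e=\frac{M\gamma_e}{\mu(\mathcal C)\,\hat p_e}.$$
If $\gamma_e>0$, some cheap pair has $\hat y_e<x_e(\beta)\le u_e$. In that case $\hat p_e\hat y_e=4M^2\bar R_e\ge\hat p_ez_e$. Hence $z\le\hat y$.

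The definition of a cheap pair also gives $z\le H^{-1}\mathbb E_\mu[x\mid\mathcal C]$. By Proposition 5 and the convexity of the peak load, $\|z\|_\beta\le C$ for all $\beta\in\mathcal C$. Thinning therefore keeps at least half of $z$ on $\mathcal C$. The payoff of $(\hat y,\tilde z)$ has integral at least
$$\frac{\mu(\mathcal C)}2\sum_e\hat p_ez_e=\frac M2\sum_e\gamma_e\ge\frac V8.$$

**Case 2: regular pairs contribute at least $V/2$.** Give cell $e$ a menu of $2J$ points of $[0,u_e]$, with repetitions allowed:

- the points $\xi_e(2^k\bar R_e)$ for $k=-2,\dots,J-3$;
- the points with price $\max\{\hat p_eJ^{-k},P_e(u_e)\}$ for $k=1,\dots,J$.

For a regular pair, writing $x_e=x_e(\beta)$, we claim that some menu point $y$ satisfies
$$P_e(y)\min\{y,2Jx_e\}\ge R_e(x_e)/2.\tag{13}$$
If $x_e\le\hat y_e$, then $\bar R_e/4\le R_e(x_e)\le4M^2\bar R_e\le2^{J-3}\bar R_e$. A point of the first kind then has $y\le x_e$ and $R_e(y)\ge R_e(x_e)/2$.

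If $x_e>\hat y_e$, then $\hat p_eJ^{-J}\le P_e(x_e)<\hat p_e$ by (11). A point of the second kind then has $y\ge x_e$ and $P_e(y)\ge P_e(x_e)/J$. Both $yP_e(y)$ and $2Jx_eP_e(y)$ are at least $R_e(x_e)$. This proves (13).

Sort the menu as $y_e^1\le\dots\le y_e^{2J}$, so that its prices are non-increasing, and put
$$z_e^k(\beta)=\min\Big\{y_e^k,\ \Big(2Jx_e(\beta)-\sum_{l<k}y_e^l\Big)^+\Big\}.$$
This greedy allocation maximizes $\sum_kP_e(y_e^k)z^k$ subject to $0\le z^k\le y_e^k$ and $\sum_kz^k\le2Jx_e(\beta)$. By (13), its value is at least $R_e(x_e(\beta))/2$ for every regular pair.

Draw independent uniform indices $k_e\in\{1,\dots,2J\}$. Set $y_e=y_e^{k_e}$ and $z_e=z_e^{k_e}/2$, and let $\varphi\in\Phi$ be the expected payoff of $(y,\tilde z)$.

Fix $\beta$ and $e=(i,t)$, and condition on $k_e$. Cell $e$ contributes at most $c_iu_e/2\le C/2$ to $L_t(z,\beta)$. Every other cell has $\mathbb Ez_{e'}\le x_{e'}(\beta)/2$, so together they contribute at most $C/2$ in expectation. Thinning therefore keeps at least half of $z_e$ in conditional expectation. It follows that
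$$\varphi(\beta)\ge\frac1{8J}\sum_e\sum_kP_e(y_e^k)z_e^k(\beta)\ge\frac1{16J}\sum_{e:\,(e,\beta)\text{ regular}}R_e(x_e(\beta)).$$
Integrating over $\mu$ gives (12).

**Choice of $b$.** Let $\kappa=\sqrt{nN/\log_2N}$ and $b=\lceil\kappa\log_2N\rceil$. Then $\log_2M\le\kappa$ and $\log_2(MH)=O(\kappa\log N)$. For a large absolute constant $A'$, the integer $J=\lceil A'\kappa\rceil$ is at least $N^{1/4}$. Thus $J\log_2J\ge\frac14A'\kappa\log_2N$, and (11) holds. This gives the first bound.

Alternatively, $b=N+1$ gives $M=1$ and $\log_2H=O(N)$. Then (11) holds with $J=O(N/\log N)$, which gives the second bound. □

**Remark 3.**

i) The bound on fixed-price policies in Theorem 3 uses only $z^f\le y$ and the load constraint. It remains valid if the admission rule is told the true distribution as soon as the prices are set. The loss is caused by committing to prices.

ii) Theorem 3 needs non-affine demand. If every $p_i$ is affine, then $P_e(u_e)\ge P_e(0)/2$. The pair $(u,x)$ from the normalization step then has payoff at least $V/2$.

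iii) The instances in Theorem 3 are extremely large. They settle the order of growth, but do not estimate the loss at practical values of $\tau$.

## 5 Conclusion and Future Research

With known acceptance functions and concave revenue, ambiguity in service time limits fixed-price policies even in large systems. Prices taken from the robust deterministic approximation lose a worst-case factor $\Theta(\tau^{1/3})$, or $\Theta(\log\tau)$ for convex ambiguity sets. For a fixed number of products, the best randomized schedule with adaptive admissions reduces the worst-case factor over all compact sets to $\Theta(\sqrt{\log\tau/\log\log\tau})$, and no fixed-price policy improves on that order.

Three questions remain. Theorem 4 is an existence result, and we have not shown how to compute its schedule efficiently. We do not know whether a deterministic schedule attains the same order. Finally, when the number of products is unrestricted, the worst-case factor lies between $\sqrt{\log\tau/\log\log\tau}$ and its square, up to constants.
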